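# UNDER HIGHER-ORDER SMOOTHNESS, ROBUST FISTA ADAPTS TO THE CURVATURE AT THE SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust FISTA-like algorithm of Florea and Vorobyov lets its Lipschitz estimate decrease, so as to profit from objectives that flatten near the solution. We bound its complexity in terms of the derivatives of the smooth convex term $f$ at a single minimizer and the Lipschitz constant of one higher derivative. The algorithm is unchanged. The bounds are dimension-free, allow any closed convex regularizer, and require no growth condition.

If $f$ is a polynomial of fixed degree, then after a logarithmic start-up the error at iteration $k$ is at most $\omega(\mathcal O(R/k))$. Here $R$ bounds the initial distance and $\omega$ majorizes the even Taylor terms of $f$ at the minimizer. In high dimension, this is optimal among deterministic first-order methods. For analytic $f$ with fixed analyticity bounds, only a polylogarithmic factor is lost. If the Hessian is $M$-Lipschitz and has norm at most $L_*$ at the minimizer, the worst-case error of the algorithm has the exact order $(L_*+\sqrt{L_*MR})R^2/k^2+MR^3/k^{12/5}$.

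*Index Terms*— FISTA, backtracking, local curvature, higher-order smoothness, oracle complexity

## 1. INTRODUCTION

Accelerated proximal gradient methods, of which FISTA [2] is the best known, address the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\Psi(x),\tag{1}$$

where $f$ is convex and differentiable and $\Psi$ is proper, closed and convex. Let $x^*$ be a minimizer, $F^*=F(x^*)$, and $\|x_0-x^*\|\le R$. When $\nabla f$ has Lipschitz constant $L_f$, the error after $k$ iterations is $\mathcal O(L_fR^2/k^2)$.

Florea and Vorobyov [1] point out that the curvature around $x^*$ may be far below $L_f$, and that the line search of FISTA cannot exploit this. Their method, like those in [3, 4], allows the step size to grow. However, its guarantee either involves the step sizes that happened to be accepted or reverts to $L_f$. This leaves their motivating question open: *how much faster is the method when $f$ is flat at the solution?*

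The literature offers several partial answers. The bounds in [4, 5] depend on the trajectory. Those in [6–8] do not, but they assume curvature bounds on entire sublevel sets. A Lipschitz Hessian that is positive definite at $x^*$ gives local constants once the iterates are close to $x^*$; see, e.g., [9]. Without a growth condition, the iterates can have very small error while still far from $x^*$, so this argument is unavailable. Finally, if one only assumes a quadratic upper bound around the minimizers, acceleration is impossible and the optimal rate is $1/k$ [10].

In this work, we show that convexity and higher-order smoothness together carry information from $x^*$ to the distant points where the line search operates. As a result, the method of [1] adapts to the Taylor expansion of $f$ at $x^*$ and to every order of smoothness, without being given either. We complement this with two lower bounds, one for all deterministic first-order methods and one for the method itself.

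## 2. THE ALGORITHM AND ITS GUARANTEES

We write

$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \pi_L(y)=\operatorname{prox}_{\Psi/L}\big(y-\nabla f(y)/L\big).$$

Algorithm 1 restates the method of [1]. A *trial* is one pass through lines 4 to 6. It costs one gradient, one proximal step and two values of $f$.

**Algorithm 1** The robust FISTA-like algorithm [1]

> Input: $x_0$, $L_0>0$, $\gamma_u>1$, $0<\gamma_d<1$
> 1: $z_0=x_0$, $T_0=0$
> 2: **for** $k=1,2,\dots$ **do**
> 3:  $L:=\gamma_dL_{k-1}$
> 4:  let $t>0$ solve $Lt^2=T_{k-1}+t$
> 5:  $y:=(T_{k-1}x_{k-1}+tz_{k-1})/(T_{k-1}+t)$, $\;x:=\pi_L(y)$
> 6:  **if** $D(x,y)>\frac L2\|x-y\|^2$ **then** set $L:=\gamma_uL$ and go to line 4
> 7:  $(L_k,t_k,y_k,x_k)=(L,t,y,x)$, $\;T_k=T_{k-1}+t$, $\;z_k=z_{k-1}+tL(x-y)$

**Assumption A.** For some integer $p\ge2$, the function $f$ is $C^p$ near the ball $\mathcal B=B(x^*,2R)$, and $\nabla^pf$ is $M$-Lipschitz on $\mathcal B$.

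Derivatives are measured in the multilinear operator norm. By Banach's theorem [11], this norm equals $\max_{\|v\|=1}|\nabla^jf(x)[v]^j|$. Choose any $a_j\ge\|\nabla^jf(x^*)\|/j!$ and define

$$\omega(t)=\sum_{2\le j\le p,\ j\text{ even}}a_jt^j+\mu t^{p+1},\qquad\mu=\frac M{(p+1)!}.\tag{2}$$

We assume $\omega(R)>0$. For an accuracy $\varepsilon>0$, let $\rho(\varepsilon)$ be the largest $\rho\le R$ with $\omega(\rho)\le\varepsilon$, and put

$$n=\frac R{\rho(\varepsilon)},\qquad A=\frac{\mu R^{p+1}}\varepsilon,\qquad N(\varepsilon)=n\max\Big\{1,\frac{\sqrt A}n,\frac A{n^4}\Big\}^{1/p}.\tag{3}$$

We always have $n\ge1$ and $A\le n^{p+1}$. Hence the last entry of the maximum is redundant when $p\le5$. The quality of the initial estimate is measured by $\ell_0=|\log(L_0R^2/\omega(R))|$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\gamma_u$ and $\gamma_d$ and may change from line to line.

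**Theorem 1.** *Under Assumption A, for every $\varepsilon>0$, Algorithm 1 needs at most*

$$Cp^6\big(N(\varepsilon)+\ell_0\big)\tag{4}$$

*trials to reach an iterate from which onward $F(x_k)-F^*\le\varepsilon$.*

**Corollary 1.** *Let Assumption A hold, and let $\|\nabla^2f(x^*)\|\le L_*=2a_2$.*

*(a) If $f$ is a polynomial of degree at most $p$, take $M=0$. Then $F(x_k)-F^*\le\omega(Cp^6R/k)$ for all $k\ge Cp^6(1+\ell_0)$.*

*(b) Suppose that $\|\nabla^jf\|\le Bj!/r^j$ on $\mathcal B$ for all $j\ge2$, where $0<r\le R$. Let $\varepsilon\le B/2$ and $0<\rho\le r/2$ satisfy $\sum_{j\ge2\text{ even}}\|\nabla^jf(x^*)\|\rho^j/j!\le\varepsilon/2$. Then the number of trials needed for accuracy $\varepsilon$ is at most*

$$C\log^7\frac{2B}\varepsilon\,\Big(\frac Rr\cdot\frac R\rho+\Big|\log\frac{L_0R^2}B\Big|\Big).$$

*(c) If $p=2$, then for all $k\ge C(1+\ell_0)$,*

$$F(x_k)-F^*\le C\Big(\frac{L_*R^2}{k^2}+\frac{\sqrt{L_*MR}\,R^2}{k^2}+\frac{MR^3}{k^{12/5}}\Big).\tag{5}$$

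*(d) If $L_*>0$, then for all $k$ beyond a threshold determined by $p,\omega,R,L_0,\gamma_u,\gamma_d$,*

$$F(x_k)-F^*\le Cp^{12}\Big(L_*+L_*^{1-1/p}(MR^{p-1})^{1/p}\Big)\frac{R^2}{k^2}.\tag{6}$$

For fixed $p$, part (a) is optimal for all choices of the coefficients $a_j$ simultaneously.

**Theorem 2.** *Let $\omega$ be as in (2), with $\mu=0$. For every deterministic method that makes $m$ calls to $(f,\nabla f)$, there is a convex polynomial $f$ of degree at most $p$, in dimension $\mathcal O(m)$, that obeys the bounds $a_j$ and $R$ and on which the error, with $\Psi=0$, is at least $\omega(R/(2m+2))$.*

The terms involving $M$ in (5) and (6) describe the actual worst case of Algorithm 1.

**Theorem 3.** *Let $p\ge2$, $M,R>0$ and $L_0\ge MR^{p-1}$. The following hold with $c=c(p,\gamma_d)>0$, for problems in dimension $\mathcal O(k)$ that satisfy Assumption A.*

*(a) If $0<L_*\le MR^{p-1}$ and $k\ge(MR^{p-1}/L_*)^{2/p}$, there is a problem with $\|\nabla^jf(x^*)\|\le L_*R^{2-j}$ for $2\le j\le p$ on which Algorithm 1 has*

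$$F(x_k)-F^*\ge cL_*^{1-1/p}(MR^{p-1})^{1/p}R^2/k^2.$$

*(b) If $p=2$ and $k\ge1$, there is a problem with $\nabla^2f(x^*)=0$ on which Algorithm 1 has $F(x_k)-F^*\ge cMR^3/k^{12/5}$.*

Table 1 collects the rates.

**Table 1.** Error of Algorithm 1, up to constants, for $k$ in the ranges of Corollary 1

| Smooth term | Error bound | Matching lower bound |
|---|---|---|
| Lipschitz Hessian | $(L_*+\sqrt{L_*MR})R^2/k^2+MR^3/k^{12/5}$ | for Algorithm 1 |
| Lipschitz $\nabla^pf$, $L_*>0$ | $\big(L_*+L_*^{1-1/p}(MR^{p-1})^{1/p}\big)R^2/k^2$ | for Algorithm 1 |
| Polynomial of fixed degree | $\sum_{j\text{ even}}a_j(R/k)^j$ | for all deterministic methods |

The decrease in line 3 is essential. Take $f(w,u)=w^4$, $\Psi(w,u)=|u-1|/k^2$ and $x_0=(1,0)$. The first descent test forces $L_1\ge2$, so FISTA keeps its step sizes at most $1/2$. After $k$ iterations it has $u\le1/2$ and error at least $1/(2k^2)$. By Corollary 1(a), Algorithm 1 has error $\mathcal O(k^{-4})$ on the same problem.

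## 3. CONVERGENCE ANALYSIS

### 3.1. A summable remainder

Let $\nu_k=\sqrt{L_kT_k}$, so that $\nu_0=0$. For $k\ge1$, lines 4, 5 and 7 give

$$\nu_k=\frac{T_k}{t_k}=L_kt_k,\qquad\nu_k^2-\nu_k=L_kT_{k-1},\tag{7}$$

$$y_k=x_{k-1}+\frac{z_{k-1}-x_{k-1}}{\nu_k},\qquad x_k=x_{k-1}+\frac{z_k-x_{k-1}}{\nu_k}.\tag{8}$$

The descent test and the strong convexity of the proximal subproblem imply, for every $u$,

$$F(x_k)\le F(u)-D(u,y_k)+\tfrac{L_k}2\big(\|u-y_k\|^2-\|u-x_k\|^2\big).\tag{9}$$

We use the sequence $\Delta_k=T_k(F(x_k)-F^*)+\frac12\|z_k-x^*\|^2$ from [1], with $\Delta_0=\frac12\|x_0-x^*\|^2$. Add (9) at $u=x_{k-1}$ with weight $T_{k-1}$ (omitted if $k=1$) and at $u=x^*$ with weight $t_k$. The bracket in (9) is affine in $u$, so (7) and (8) yield

$$\Delta_k+t_kD(x^*,y_k)\le\Delta_{k-1}.\tag{10}$$

Consequently, all $z_k$ lie in $B(x^*,R)$. So do all $x_k$ and all trial points $y$, being convex combinations of them. Define

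$$\eta_k=\frac{R^2}{T_k},\qquad s_k=\frac{t_kD(x^*,y_k)}{R^2}.$$

Then

$$F(x_k)-F^*\le\frac{\eta_k}2,\qquad\sum_{k\ge1}s_k\le\frac12,\qquad D(x^*,y_k)=\eta_k\nu_ks_k.\tag{11}$$

The term $D(x^*,y_k)$ is discarded in [1]. We now show that it controls the derivatives of $f$ at $y_k$.

### 3.2. Transferring flatness from the minimizer

We use Markov's inequality [12]: a polynomial $Q$ of degree at most $p$ satisfies $\max|Q'|\le(2p^2/\ell)\max|Q|$ on any interval of length $\ell$. Combining it with Taylor's formula is the classical route to Landau–Kolmogorov inequalities. Convexity is used to control odd derivatives by even ones in [13] as well.

**Lemma 1.** *Let $\|y-x^*\|\le R$, $0<\rho\le R$, $0<\theta\le1$ and $2\le m\le p$. With $E=D(x^*,y)+\omega(\rho)$,*

$$\|\nabla^mf(y)\|\le(2p^4)^m\Big(\frac E{\theta^{m-1}\rho^m}+\mu(\theta R)^{p+1-m}\Big).\tag{12}$$

*Proof.* For $\|h\|\le\rho$, the odd Taylor terms at $x^*$ cancel in

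$$D(x^*+h,y)+D(x^*-h,y)=2D(x^*,y)+f(x^*+h)+f(x^*-h)-2f(x^*)\le2E.$$

Both terms on the left are non-negative, so each is at most $2E$. Put $y_\tau=y+\tau(x^*-y)$ for $0\le\tau\le1$. Since $D(\cdot,y)$ is convex and vanishes at $y$,

$$0\le D(y_\tau+\tau h,y)\le\tau D(x^*+h,y)\le2\tau E.\tag{13}$$

Thus $D(\cdot,y)$ is small on the cone with apex $y$ and base $B(x^*,\rho)$.

Fix a unit vector $v$ and let $g(\tau)=\nabla^mf(y_\tau)[v]^m$. For $\tau>0$, consider the degree $p$ Taylor polynomial at $0$ of $\sigma\mapsto D(y_\tau+\sigma v,y)$. By (13), its modulus on $|\sigma|\le\tau\rho$ is at most $2\tau E+\mu(\tau\rho)^{p+1}$. Applying Markov's inequality $m$ times gives

$$\tau^{m-1}|g(\tau)|\le p^{2m}\big(2E\rho^{-m}+\mu\tau^p\rho^{p+1-m}\big).$$

Next, let $Q$ be the degree $p-m$ Taylor polynomial of $g$ at $0$. Then

$$|g(\tau)-Q(\tau)|\le\frac{M(\tau R)^{p+1-m}}{(p+1-m)!}\le p^{2m}\mu(\tau R)^{p+1-m}.$$

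Hence, on $[0,\theta]$,

$$|\tau^{m-1}Q(\tau)|\le2p^{2m}\big(E\rho^{-m}+\mu\theta^pR^{p+1-m}\big).$$

The polynomial $\tau^{m-1}Q(\tau)$ has degree below $p$, and its derivative of order $m-1$ at $0$ is $(m-1)!\,g(0)$. Applying Markov's inequality $m-1$ times and maximizing over $v$ proves (12). ∎

Let $N_k=2p^4N(\eta_k)$. We apply Lemma 1 at $y_k$, with $\rho$, $n$ and $A$ evaluated at accuracy $\eta_k$, and with $\theta=\min\{1,(n^m/A)^{1/p}\}$ (or $\theta=1$ if $A=0$). By (11), $E\le\eta_k(1+\nu_ks_k)$. As $A\theta^p\le n^m$, the bracket in (12) is at most $2(1+\nu_ks_k)\eta_kR^{-m}n^m\theta^{1-m}$.

We claim that $n^m\theta^{1-m}\le N(\eta_k)^m$, which amounts to

$$(A/n^m)^{(m-1)/m}\le\max\{1,\sqrt A/n,A/n^4\}.$$

This is immediate for $m=2$ and for $m\ge4$. For $m=3$, the left side equals $(\sqrt A/n)^{2/3}(A/n^4)^{1/3}$. Therefore,

$$\|\nabla^mf(y_k)\|\le2(1+\nu_ks_k)\,\eta_k\,(N_k/R)^m,\qquad2\le m\le p.\tag{14}$$

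Because $A\le n^{p+1}$, the number $M/(p-1)!=p(p+1)\mu$ obeys the same bound with $m=p+1$.

### 3.3. The effect of a backtrack

For any ball $B(y,r)\subseteq\mathcal B$, Taylor's formula gives

$$\max_{B(y,r)}\|\nabla^2f\|\le\sum_{m=2}^p\|\nabla^mf(y)\|r^{m-2}+\frac{Mr^{p-1}}{(p-1)!}.\tag{15}$$

By (15) and Lemma 1 with $y=x^*$, $\rho=R$ and $\theta=1$, the Hessian norm on $\mathcal B$ is at most

$$\Lambda=(4p^4)^{p+1}\omega(R)/R^2.$$

The proximal operator is non-expansive and $\pi_L(x^*)=x^*$. Hence every trial with $L\ge\Lambda$ has $x\in\mathcal B$ and is accepted. So each line search terminates, and

$$L_k\le\max\{L_0,\gamma_u\Lambda\}.\tag{16}$$

We now prove that, for every $k\ge1$,

$$\nu_k\le\sqrt{\gamma_d}\,\nu_{k-1}+12\gamma_uN_k(1+N_ks_k).\tag{17}$$

If the first trial is accepted, (7) gives $\nu_k(\nu_k-1)=\gamma_d\nu_{k-1}^2$, so $\nu_k\le\sqrt{\gamma_d}\,\nu_{k-1}+1$.

Otherwise, we may assume $\nu_k\ge12\gamma_uN_k$. Mark the last rejected trial by hats, so that $\hat L=L_k/\gamma_u$. Put $r=6\gamma_uR/\nu_k\le R/(2N_k)$.

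From (7) we have $\nu_k/\sqrt{\gamma_u}\le\hat\nu\le\nu_k$, and (8) then gives $\|\hat y-y_k\|\le r/3$. The quantity $L\|\pi_L(y)-y\|$ is non-decreasing in $L$ [14, Theorem 10.9]. Hence

$$\|\pi_{\hat L}(y_k)-y_k\|\le\gamma_u\|x_k-y_k\|=\frac{\gamma_u\|z_k-z_{k-1}\|}{\nu_k}\le\frac r3.$$

Suppose that $\|\nabla^2f\|\le\hat L$ on $B(y_k,r)$. Non-expansiveness gives $\|\hat x-\pi_{\hat L}(y_k)\|\le2\|\hat y-y_k\|\le2r/3$. Both $\hat x$ and $\hat y$ then lie in $B(y_k,r)$, so the trial would have been accepted.

Thus $\hat L$ is smaller than the right side of (15) at $y=y_k$. Using (14) and $rN_k/R\le1/2$, we obtain $\hat L\le4(1+\nu_ks_k)N_k^2/T_k$, that is,

$$\nu_k^2\le4\gamma_u(1+\nu_ks_k)N_k^2.$$

Dividing by $\nu_k\ge N_k$ proves (17).

### 3.4. Proof of Theorem 1

For $i\ge0$, let stage $i$ consist of the indices $k\ge1$ with $2^i\varepsilon<\eta_k\le2^{i+1}\varepsilon$. The function $N(\cdot)$ is non-increasing, because $n$ and $A$ are, and the last entry in (3) matters only for $p\ge6$.

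Take $a\le b$ in stage $i$ and put $W=2p^4N(2^i\varepsilon)$. Then $N_k\le W$ for all $k\le b$. By (11) and (17), $\nu_a\le CW^2$, and summing (17) gives

$$\sum_{a<k\le b}\nu_k\le C\big((b-a)W+W^2\big).$$

On the other hand,

$$\sum_{a<k\le b}\frac1{\nu_k}=\sum_{a<k\le b}\frac{t_k}{T_k}\le\log\frac{T_b}{T_a}\le\log2.$$

The Cauchy–Schwarz inequality yields $(b-a)^2\le C((b-a)W+W^2)$. Hence stage $i$ contains at most $Cp^4N(2^i\varepsilon)$ indices.

It remains to sum over the stages. Let $\lambda=2^{-1/(p+1)}$. If $2\eta\le\omega(R)$, doubling the accuracy parameter $\eta$ multiplies $n$ by at most $\lambda$ and $A$ by $\lambda^{p+1}$. So $N(2\eta)\le\lambda N(\eta)$. The stages with $2^i\varepsilon\le\omega(R)$ therefore contain at most $Cp^5N(\varepsilon)$ indices in total.

All other stages have $N(2^i\varepsilon)=1$. Since $\eta_1=L_1R^2$, (16) shows that at most $C(p^2+\ell_0)$ of them are non-empty. Thus $\eta_k\le\varepsilon$ within the number of iterations given in (4), and this inequality persists.

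Finally, if $b$ trials are rejected during the first $k$ iterations, then $L_k=L_0\gamma_d^k\gamma_u^b$. By (16), $b\le C(k+p^2+\ell_0)$. Together with (11), this proves the theorem. ∎

### 3.5. Proof of Corollary 1

(a) Here $A=0$ and $N(\varepsilon)=R/\rho(\varepsilon)$. Apply Theorem 1 with $\varepsilon=\omega(Cp^6R/k)$.

(b) Take $p=\lceil\log_2(2B/\varepsilon)\rceil$, $\mu=B/r^{p+1}$ and $a_j=\|\nabla^jf(x^*)\|/j!$. Then $\omega(\rho)\le\varepsilon$, so $n\le R/\rho$ and

$$N(\varepsilon)\le\max\{n,n^{1-1/p}A^{1/p}\}\le\frac{2R^2}{r\rho}.$$

Moreover, $B\le\omega(R)\le pB(R/r)^{p+1}$, which gives $\ell_0\le|\log(L_0R^2/B)|+CpR/r$.

(c) We have $n\le C(1+\sqrt{L_*R^2/\varepsilon}+A^{1/3})$ and $N(\varepsilon)=\max\{n,n^{1/2}A^{1/4}\}$. Hence

$$N(\varepsilon)\le C\Big(1+\sqrt{(L_*+\sqrt{L_*MR})R^2/\varepsilon}+(MR^3/\varepsilon)^{5/12}\Big).$$

Solving for $\varepsilon$ gives (5).

(d) For small $\varepsilon$, we have $L_*R^2/(2\varepsilon)\le n^2\le L_*R^2/\varepsilon$. Then $A/n^2\le MR^{p-1}/L_*$, while $A/n^4\to0$ as $\varepsilon\to0$. Substituting in (3) gives (6). ∎

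## 4. WORST-CASE ANALYSIS

### 4.1. Proof of Theorem 2

We compose the classical hard quadratic [15] with $\omega$. On $\mathbb R^{m+1}$, let

$$W\xi=\tfrac12(\xi_1,\xi_2-\xi_1,\dots,\xi_{m+1}-\xi_m),\qquad\xi^*=\frac R{\sqrt{m+1}}(1,\dots,1),$$

and $f_0(\xi)=\omega(\|W(\xi-\xi^*)\|)$. This is a convex polynomial. It obeys the bounds $a_j$ at $\xi^*$ because $\|W\|\le1$.

If $\xi$ is supported on the first $i$ coordinates, then $\nabla f_0(\xi)$ is supported on the first $i+1$. If $\xi_{m+1}=0$, the entries of $W(\xi-\xi^*)$ sum to $-R/(2\sqrt{m+1})$, so $f_0(\xi)\ge\omega(R/(2m+2))$.

Start the method at $0$ and set $f(x)=f_0(U^\top x)$, where $U$ has orthonormal columns in $\mathbb R^{2m+2}$. Treat the output as query $m+1$, and choose column $i$ orthogonal to the first $i$ queries. The answer to query $i$ depends only on the first $i$ columns, so this choice is consistent. The output is orthogonal to the last column, which proves the bound. ∎

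### 4.2. A problem on which long steps are rejected

For Theorem 3 we use variables $x=(e,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^J$. The curvature in $w$ will be about $1/e$, and $e$ will be large at the solution. During the run, $e$ stays equal to $1$. Any rapid advance of $u$ displaces new coordinates of $w$ and fails the descent test.

Let $\chi$ be the convolution of $|\cdot|$ with a smooth even probability density supported on $1/2\le|s|\le1$. It is convex, constant near $0$, at least $|s|$ everywhere, and equal to $|s|$ for $|s|\ge1$. The function

$$P(e,w)=\chi(\|(e,w)\|)-e$$

is convex, smooth and non-negative. With constants $C(j)$ independent of the dimension,

$$\|\nabla^jP(e,w)\|\le C(j)(1+\|(e,w)\|)^{1-j},\qquad j\ge2.\tag{18}$$

Given $K\ge1$, put $h=K/J$, $G=K/J^2$, $x_0=(1,0,0)$ and $x^*=(K+1,K,0)$. Define $\Psi=\max\{\Psi_0,\Psi_1\}$, where

$$\Psi_0=\frac G8|e-1|-Gu+\frac G{2J}\sum_{j=1}^J(u-jh-Jw_j)_+,$$

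$$\Psi_1=-\frac{GK}2+\frac G8\|(e-K-1,\,u-K)\|.$$

Since $\Psi_0(x^*)\le-5GK/8$, the point $x^*$ minimizes $\Psi$, with value $-GK/2$. Also,

$$\Psi=\Psi_0\ge-GK/8\quad\text{whenever }e=1\text{ and }0\le u\le K/8.\tag{19}$$

In this subsection, constants depend only on $\gamma_d$.

**Lemma 2.** *There are $C_0,c_0>0$ with the following property. Let $f\ge0$ be convex, smooth and independent of $u$, with $f(x^*)=0$. Suppose that $f=P-\kappa e+\text{const}$ near the hyperplane $e=1$, where $0\le\kappa\le G/16$. If $J\ge C_0K^2$ and $L_0\ge1$, then*

$$F(x_k)-F^*\ge\frac{3K^2}{8J^2},\qquad1\le k\le c_0J.$$

*Proof.* About the line search, we use only that $L_k\ge\gamma_dL_{k-1}$ and that accepted steps pass the test. For $k\ge2$, (7) and (8) give

$$y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad\beta_k=\frac{\nu_{k-1}-1}{\nu_k},\qquad L_k\beta_k^2\le L_{k-1}.\tag{20}$$

In particular, $\beta_k\le\gamma_d^{-1/2}$. Moreover, $T_1\le1/\gamma_d$. For $k\ge2$ we have $\nu_k(\nu_k-1)\ge\gamma_d$, and hence $T_k\le CT_{k-1}$.

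Write $x_k=(e_k,u_k,w_k)$. Let $\bar w_k$ be the $w$-part of $y_k$, and let $\zeta_k$ and $q_k$ be the $u$-parts of $z_k$ and $x_k-y_k$. Put $\delta_k=\zeta_k-\zeta_{k-1}$. As long as the proximal steps agree with those for $\Psi_0$, we have $L_kq_k\in[G/2,G]$, and therefore

$$\frac{Gt_k}2\le\delta_k\le Gt_k,\qquad\frac{GT_k}2\le\zeta_k\le GT_k,\qquad q_k=\frac{\delta_kt_k}{T_k}\le\frac{2\delta_k^2}{\zeta_k}.\tag{21}$$

By (8), $u_k$ is the average of $\zeta_1,\dots,\zeta_k$ with weights $t_i/T_k$. So $u_k$ increases and $0\le u_k\le\zeta_k$. The $j$th coordinate of $w_k$ remains zero while $jh\ge u_k$.

We prove by induction on $k\le c_0J$ that step $k$ agrees with the step for $\Psi_0$, and that

$$e_k=1,\qquad\|w_k\|^2\le\frac G{8(1+2\gamma_d^{-1/2})^2},\qquad\delta_k\zeta_k\le C_1hK.\tag{22}$$

The constant $C_1$ is fixed in Step 3, independently of $C_0$ and $c_0$.

*Step 1: the coordinate $e$ does not move.* By (20) and the induction hypothesis, $\|\bar w_k\|^2\le G/8$. Hence $|\partial_ef(y_k)|\le\|\bar w_k\|^2/2+\kappa\le G/8$, and the proximal step for $\Psi_0$ returns $e=1$.

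Summing the last inequality of (22) over earlier indices gives $\zeta_{k-1}^2\le2C_1hKk\le2C_1c_0K^2$. The new $u$-coordinate is thus at most $GT_k\le C\max\{\zeta_{k-1},G\}$. This is at most $K/8$ for small $c_0$ and large $C_0$. Since $\Psi\ge\Psi_0$, (19) shows that this is also the proximal step for $\Psi$.

*Step 2: the vector $w$ stays small.* By (21) and (22),

$$\sum_{i<k}q_i\le2\sum_{i<k}\delta_i\min\Big\{1,\frac{C_1hK}{\zeta_i^2}\Big\}\le2\int_0^\infty\min\Big\{1,\frac{C_1hK}{\zeta^2}\Big\}d\zeta=4\sqrt{C_1hK}.$$

Also $q_1\le G/\gamma_d$, and $q_k\le2q_{k-1}/\gamma_d$ for $k\ge2$. Thus $\sum_{i\le k}q_i\le CK/\sqrt J$.

Put $\varphi(w)=P(1,w)=\sqrt{1+\|w\|^2}-1$ and

$$V(u,w)=\frac G{2J}\sum_{j=1}^J\big[(u-jh-Jw_j)_+-(u-jh)_+\big].$$

We have $V(u_i,w_{i-1})\le V(u_{i-1},w_{i-1})$. Indeed, the terms with $jh\ge u_{i-1}$ vanish, and the others are non-increasing in $u\ge u_{i-1}$.

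Consider the usual inertial energy (cf. [16]), restricted to $w$:

$$H_i=\varphi(w_i)+V(u_i,w_i)+\tfrac{L_i}2\|w_i-w_{i-1}\|^2,\qquad H_0=0.$$

With $u=u_i$ fixed, $w_i$ minimizes an $L_i$-strongly convex proximal subproblem. Comparing it with $w_{i-1}$ and using the descent test gives

$$H_i\le\varphi(w_{i-1})+V(u_i,w_{i-1})+\tfrac{L_i}2\|\bar w_i-w_{i-1}\|^2+\tfrac{L_i}2q_i^2\le H_{i-1}+\tfrac G2q_i,$$

where the second inequality uses (20). Since $|V(u,w)|\le G\sqrt J\|w\|/2$, we obtain

$$\varphi(w_k)\le\tfrac12G\sqrt J\,\|w_k\|+CGK/\sqrt J.$$

Now $\varphi(w)\ge\frac13\min\{\|w\|,\|w\|^2\}$ and $G^2J=GK/J$. For large $C_0$, it follows that $\|w_k\|^2\le CGK/\sqrt J\le CG/\sqrt{C_0}$. This gives the second claim in (22).

*Step 3: the coordinate $u$ advances slowly.* Recall from Step 1 that $\zeta_k\le K/8$. If $T_k<2T_1$, then $\zeta_k\le2G/\gamma_d$. If $L_k>1/2$, then $\delta_k^2\le G^2T_k/L_k\le4GK=4h^2$. In both cases, $\delta_k\zeta_k\le ChK$.

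Assume now that $T_k\ge2T_1$ and $L_k\le1/2$, and put $v=u_k-u_{k-1}$. Let $i\ge1$ be the last index with $T_i\le T_k/2$. Then $T_i\ge cT_k$, and

$$v=\frac{t_k}{T_k}(\zeta_k-u_{k-1})\ge\frac{t_k}{T_k}\cdot\frac{T_i}{T_k}(\zeta_k-\zeta_i)\ge cGt_k\ge c\delta_k.\tag{23}$$

On the segment $[\bar w_k,w_k]$ we have $\|w\|^2\le1/8$, so $\nabla^2\varphi\succeq\frac34I$. The descent test therefore implies

$$\|w_k-\bar w_k\|^2\le4L_kq_k^2.\tag{24}$$

If $v\ge4h$, at least $v/(4h)$ indices satisfy $u_{k-1}<jh\le u_{k-1}+v/2$. For each of them, the $j$th coordinate of $\bar w_k$ is zero, while that of $w_k$ equals

$$\min\Big\{\frac G{2L_k},\frac{u_k-jh}J\Big\}\ge\frac12\min\Big\{q_k,\frac vJ\Big\}.$$

Substitute this in (24), using $L_k\le1/2$ and $L_kq_k\le G$. We find that

$$v\le32h\qquad\text{or}\qquad v^3\le64hKq_k.$$

By (21) and (23), either alternative gives $\delta_k\zeta_k\le ChK$. The constants in this step involve only $\gamma_d$, which fixes $C_1$ and completes the induction.

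Finally, $F^*=-GK/2$, whereas $F(x_k)\ge-GK/8$ by (19). ∎

### 4.3. Proof of Theorem 3

Constants may now also depend on $p$. Algorithm 1 is invariant under replacing $F$ by $aF(\cdot/b)$ and each $L_k$ by $aL_k/b^2$. In both parts we take $b=R/(2K)$, which makes the initial distance at most $R$, and $J=\lceil Ck\rceil$ with $C$ large.

(a) Let $K=(MR^{p-1}/L_*)^{1/p}$ and $f=P$. Since $k\ge K^2$, the conditions on $J$ in Lemma 2 hold. Take $a=cL_*R^2/K$ with $c$ small.

By (18), the scaled derivatives at the minimizer have norms at most $CaK^{1-j}b^{-j}\le L_*R^{2-j}$. The derivative of order $p+1$ has norm at most $Cab^{-p-1}\le M$ everywhere. Also $L_0b^2/a\ge1$. Lemma 2 bounds the error below by $3aK^2/(8J^2)\ge cL_*KR^2/k^2$, as required.

(b) Let $K=J^{2/5}$, so that $J\ge C_0K^2$ for large $C$. Put $\sigma=GK/128=K^{-3}/128$ and $S(s)=(s+\chi(s))/2$. The function $S$ is convex and non-decreasing. It vanishes for $s\le-1$ and equals $s$ for $s\ge1$. Define

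$$f=\sigma S(\Phi),\qquad\Phi=\frac P\sigma+4-\frac{8(e-1)}K.$$

This function vanishes near $x^*$ and satisfies the hypotheses of Lemma 2 with $\kappa=G/16$.

We check that $\|\nabla^3f\|\le C$ on $B(x^*,4K)$. Where $|\Phi|>1$, this follows from (18). Where $|\Phi|\le1$, we have $e\ge1+3K/8$ and $P\le37\sigma$, so

$$\|\nabla P\|^2=\frac{2P}{\|(e,w)\|}\le\frac{C\sigma}K.$$

Together with (18), this gives $\|\nabla^j\Phi\|\le CK^j$ for $j=1,2,3$. The chain rule yields $\|\nabla^3f\|\le C\sigma K^3\le C$.

Take $a=cMb^3$ with $c$ small. The scaled Hessian is $M$-Lipschitz on $\mathcal B$, and $L_0b^2/a\ge1$. The error is at least $3aK^2/(8J^2)\ge cMR^3/k^{12/5}$. ∎

It follows that (5) is tight for all $L_*,M,R$ and all $k$ in its range, whenever $L_0\ge L_*+MR$. Its first term is attained by Theorem 2 on a quadratic, where $k$ iterations use $\mathcal O(k)$ trials. Its last term is attained by Theorem 3(b). Its middle term is the largest only if $L_*\le MR$ and $k\ge(MR/L_*)^{5/4}$, and then Theorem 3(a) applies.

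## 5. CONCLUSION

Under higher-order smoothness, the two-sided line search of [1] turns flatness at one minimizer into a global, dimension-free speed-up. On convex polynomials of fixed degree, the method is optimal among deterministic first-order methods in high dimension, apart from a logarithmic start-up. With only a Lipschitz Hessian, it pays the geometric mean $\sqrt{L_*MR}$, and its worst-case rate is $k^{-12/5}$ when the Hessian vanishes at the solution.

We have not optimized the powers of $p$, nor shown that the entry $A/n^4$ in (3) is needed for $p\ge6$. The hard problems depend on the iteration budget. Theorem 3 uses a non-zero $\Psi$ and concerns the scheme of Algorithm 1, not all first-order methods.
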